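# Prior Swapping from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior swapping turns an inference made under a convenient false prior into the posterior under a target prior. When the false posterior is known only through samples, current methods either reweight those samples or fit a density to them. We ask: *how many false posterior samples does one target posterior sample cost?* We study likelihoods in a natural exponential family whose sufficient statistic is unknown. Under curvature conditions summarized by a ratio $\kappa\ge1$, we reach total variation error $\varepsilon$ in dimension $d$ from $O(\kappa\log(d/\varepsilon))$ samples, however far apart the two posteriors lie. This order is optimal in $\kappa$, $d$ and $\varepsilon$ together. For normal false posteriors we classify all target priors. Apart from two extreme cases, the best error from $T$ samples is $\exp\{-(2\delta^2+o(1))T\}$, where $\delta$ is the distance from real space to the complex zeros of the target marginal likelihood. For priors with i.i.d. coordinates, including the Laplace and Student's t priors, the number of samples needed has a sharp threshold at $\log(d/\varepsilon^2)/(4\delta^2)$.

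## 1. Introduction

A Bayesian analysis is often passed on as a list of posterior samples. Someone who receives the list and prefers another prior has three standard options.

- Reweight the samples by the ratio of the priors. The list must then be exponentially long in the divergence between the two posteriors (Chatterjee & Diaconis, 2018).
- Fit a parametric density to the samples and multiply it by the ratio of the priors. This is the prior swapping method of Neiswanger & Xing (2017). The list must then grow polynomially with the dimension and the accuracy.
- Refine that fit with a kernel estimate, as the same authors propose. Their stated rate calls for a list that is exponentially long in the dimension.

Each option builds an estimate of the target posterior and then uses it. But a sampler does not have to estimate the distribution from which it samples. This suggests our question: what is the smallest number of false posterior samples that can be converted, without the data, into a sample from the target posterior?

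We show that the number is logarithmic for a broad class of models. Our method, *sum-and-split*, adds a fresh false posterior sample to the current state and then divides the sum at random into two new parts. The unknown statistic of the data cancels from the rule for dividing. Each step reduces the divergence from the target posterior by a factor that depends on neither the dimension nor the distance between the posteriors.

Below we review earlier approaches, give the method and its guarantee, and determine the exact cost of a swap from a normal false posterior. The last result also shows that the method is optimal. We then work through sparsity, heavy-tailed and hierarchical priors. Proofs are in the appendix.

## 2. Methodology

Let the likelihood of data $x^n$ have the form

$$L(\theta\mid x^n)\propto\exp\{\eta\cdot\theta-A(\theta)\},\qquad\theta\in\mathbb R^d,$$

where the function $A$ is known and the statistic $\eta=\eta(x^n)$ is unknown. For i.i.d. data from an exponential family, $A$ is $n$ times the log-partition function. For a generalized linear model with canonical link, $\eta=X^\top y$ and $A$ depends only on the covariates $X$. In that case we are assuming that the covariates are available and the responses are not.

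Given a false prior $\pi_f$ and a target prior $\pi$, put $V=A-\log\pi_f$ and $\rho(d\theta)=e^{-A(\theta)}\pi(d\theta)$. The false and target posteriors are

$$q_\eta(\theta)\propto e^{\eta\cdot\theta-V(\theta)},\qquad p_\eta(d\theta)=\frac{e^{\eta\cdot\theta}\rho(d\theta)}{Z(\eta)},\qquad Z(\eta)=\int e^{\eta\cdot\theta}\rho(d\theta).$$

We assume that $q_\eta$ is proper and that $Z$ is finite on $\mathbb R^d$. Up to a factor that does not involve the prior, $Z$ is the marginal likelihood of the target model.

**Definition.** A *swap* from $T$ samples is a randomized map from $T$ independent samples of $q_\eta$ to a point of $\mathbb R^d$. It may depend on $A$, $\pi_f$ and $\pi$, but not on $\eta$. Its *error* at $\eta$ is the total variation (TV) distance between $p_\eta$ and the law of its output. This law includes the randomness of the input samples.

### 2.1. Reweighting, Fitting and Related Work

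Importance sampling (IS) remains a standard way to change a prior (e.g. Hu & McEwen, 2026). When the log weights are concentrated, it needs about $\exp\mathrm{KL}(p_\eta\|q_\eta)$ samples (Chatterjee & Diaconis, 2018). Neiswanger & Xing give a one-dimensional example, with a normal false prior and a Laplace target prior, in which IS needs over $10^{31}$ samples to bring its bias below one.

Density-based methods (Neiswanger & Xing, 2017; Zhao & Curtis, 2024) can leave the region covered by the samples. Neiswanger & Xing fit their density by score matching (Hyvärinen, 2005). In the family $\{q_\eta\}$, score matching on samples $\tilde\theta_1,\dots,\tilde\theta_T$ gives

$$\hat\eta=\frac1T\sum_{t=1}^T\nabla V(\tilde\theta_t),\tag{1}$$

and the prior swap density is $p_{\hat\eta}$. To see what this costs, take $q_\eta=\mathcal N(\eta,I)$ and $p_\eta=\mathcal N(\kappa\eta,\kappa I)$. A draw from $p_{\hat\eta}$ has law $\mathcal N(\kappa\eta,\kappa(1+\kappa/T)I)$. Its error is of order $\min\{1,\kappa\sqrt d/T\}$, so $T$ must be of order $\kappa\sqrt d/\varepsilon$. The IS correction that they apply afterwards evaluates the true likelihood, which requires $\eta$.

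The least worst-case error of a swap is a Le Cam deficiency (Torgersen, 1991). The closest work on such deficiencies is by Lou, Bresler & Pananjady (2025). They convert a scalar normal observation into one from a location family, or from a normal family with transformed mean, at a polylogarithmic cost in $1/\varepsilon$. They handle vectors entry by entry. Our results cover dependent coordinates and non-normal sources, and give the exact exponent for normal sources.

One could also feed the scores in (1) to a stochastic-gradient sampler, such as the high-accuracy one of Chen et al. (2026). The guarantees we know for such samplers are polynomial in $d$.

### 2.2. Sum-and-Split Prior Swapping

Suppose that $\theta\sim p_\eta$ and $\tilde\theta\sim q_\eta$ are independent. Up to normalization, their joint law involves $\eta$ only through $e^{\eta\cdot(\theta+\tilde\theta)}$. The conditional law of $\theta$ given $\theta+\tilde\theta=s$ is therefore

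$$p_{\rm split}(d\theta\mid s)\ \propto\ e^{-A(\theta)-A(s-\theta)}\,\pi_f(s-\theta)\,\pi(d\theta),\tag{2}$$

which is free of $\eta$. We can thus run a Gibbs sampler for $p_\eta$ without knowing $\eta$, at a price of one false posterior sample per step.

> **Algorithm 1: Sum-and-Split Prior Swapping**
>
> **Input:** $T_0+t$ independent false posterior samples.
> **Output:** an approximate target posterior sample $\theta_t$.
>
> 1. Compute $\hat\eta$ from $T_0$ of the samples by (1), and draw $\theta_0\sim p_{\hat\eta}$.
> 2. For $j=1,\dots,t$, take an unused sample $\tilde\theta$ and draw $\theta_j\sim p_{\rm split}(\cdot\mid\theta_{j-1}+\tilde\theta)$.

Line 1 is ordinary parametric prior swapping, and line 2 corrects it. If both posteriors are log-concave, then so is (2). If the draws are made only approximately, their TV errors add to the bound below.

Removing a parameter by conditioning on a sufficient statistic is classical (see Lindqvist & Taraldsen, 2005), and the dynamics resemble a Kac particle in a heat bath (Bonetto et al., 2014). For normal $q_\eta$, the chain has the same law as the proximal sampler of Lee et al. (2021). Chen et al. (2022) prove contraction for that sampler, with the square of our factor. Here the added noise is an arbitrary smooth false posterior, and the algorithm never learns the target density.

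Write $\mathrm{Ent}_\mu(g)=\int g\log g\,d\mu-\int g\,d\mu\,\log\int g\,d\mu$. We use two assumptions.

**(S)** $V$ is twice continuously differentiable and $\nabla^2V\preceq\beta I$.

**(L)** For every $\eta\in\mathbb R^d$, the log-Sobolev inequality $\mathrm{Ent}_{p_\eta}(g)\le\frac1{2\alpha}\int|\nabla g|^2/g\;dp_\eta$ holds for positive $C^1$ functions $g$ with $g$, $1/g$ and $\nabla g$ bounded.

Assumption (L) holds whenever $\rho$ is $\alpha$-strongly log-concave, including nonsmooth densities and convex constraints (Bobkov & Ledoux, 2000). The false posterior need not be log-concave. The algorithm commutes with linear changes of coordinates, so the assumptions may be checked in any basis.

**Theorem 2.1.** *Assume (S) and (L), and let $\kappa=\beta/\alpha$. For every $\eta$, Algorithm 1 satisfies*

$$\mathrm{KL}\big(\mathrm{law}(\theta_t)\,\|\,p_\eta\big)\le\frac{\kappa d}{2T_0}\Big(\frac{\kappa}{1+\kappa}\Big)^t.$$

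*In particular, for $0<\varepsilon<1$, the choices $T_0=\lceil\kappa\rceil$ and $t=\lceil(1+\kappa)\log(d/\varepsilon^2)\rceil$ give error at most $\varepsilon$ from at most $(1+\kappa)\big(2+\log(d/\varepsilon^2)\big)$ samples.*

To estimate $\mu_h=\mathbb E_{p_\eta}[h]$, continue the chain for $N$ steps and set $\hat\mu_h=N^{-1}\sum_{j=1}^Nh(\theta_{t+j})$.

**Corollary 2.1.1.** *With these choices and any $h\in L^2(p_\eta)$, the estimate $\hat\mu_h$ can be coupled to agree, with probability at least $1-\varepsilon$, with a variable of mean $\mu_h$ and variance at most $(1+2\kappa)\mathrm{Var}_{p_\eta}(h)/N$.*

So after a logarithmic burn-in, every $1+2\kappa$ false posterior samples are worth at least one independent target posterior sample.

### 2.3. The Exact Cost for Normal False Posteriors

We now allow every target prior and every swap, and take the false posterior to be normal with known covariance. After an affine change of coordinates, $q_\eta=\mathcal N(\eta,I)$. Let $\varepsilon_T$ be the infimum, over swaps from $T$ samples, of the largest error over $\eta\in\mathbb R^d$. The function $Z$ extends to an entire function on $\mathbb C^d$. Define

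$$\sigma^2=\sup_\eta\|\mathrm{Cov}(p_\eta)\|_{\rm op},\qquad\delta=\inf\{|b|:\ Z(a+ib)=0,\ a,b\in\mathbb R^d\}.$$

**Theorem 2.2.** *Every target prior falls into one of three cases.*

*(a) If $\sigma=\infty$, then $\varepsilon_T\ge1/2$ for all $T$.*

*(b) If $p_0$ is normal, possibly degenerate, then $\varepsilon_T=0$ for $T\ge\sigma^2$.*

*(c) Otherwise $\sqrt2/\sigma\le\delta<\infty$, and*

$$\varepsilon_T\ge\tfrac1{32}e^{-(2T+\sigma^2)\delta^2}\ \text{ for all }T,\qquad\lim_{T\to\infty}\frac1T\log\varepsilon_T=-2\delta^2.$$

In particular, a fixed number of samples permits an exact swap only when the target posterior is normal.

To track the dimension, let $\rho=\rho_1^{\otimes d}$. This is the case of normal means with i.i.d. priors on the coordinates. Let $T^*(d,\varepsilon)$ be the least $T$ for which some swap has error at most $\varepsilon$ at every $\eta$. The swap may treat the coordinates jointly.

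**Theorem 2.3.** *Let $\rho_1$ be a one-dimensional measure in case (c), with constants $\sigma$ and $\delta$. For all $d\ge1$ and $0<\varepsilon<1$,*

$$T^*(d,\varepsilon)\ge\frac1{4\delta^2}\log\frac{d\,(1-\varepsilon)^2}{330^2\,\varepsilon^2\log(e/\varepsilon)}-\frac{\sigma^2}2.\tag{3}$$

*As $d/\varepsilon^2\to\infty$ with $\varepsilon$ bounded away from one,*

$$T^*(d,\varepsilon)=(1+o(1))\,\frac{\log(d/\varepsilon^2)}{4\delta^2}.$$

In high dimension, the best error thus falls from nearly one to nearly zero as $T$ crosses $(\log d)/(4\delta^2)$.

**Corollary 2.3.1.** *There are absolute constants $c,C>0$ with the following property. If $\kappa\ge1$, $\varepsilon\le1/2$ and $d/\varepsilon^2\ge C$, then some normal means model with a Laplace target prior satisfies (S) and (L) with $\beta/\alpha=\kappa$ and has $T^*(d,\varepsilon)\ge c\,\kappa\log(d/\varepsilon^2)$.*

Hence Theorem 2.1 is optimal up to an absolute constant.

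Two ideas in these proofs have precedents. Analyticity governs fast simulation in Bernoulli factories (Nacu & Peres, 2005), and Vence-Nogueira (2026) uses a complex zero of a normalizer to prove a lower bound of the form $ce^{-CT}$ in a query model. Our upper bound takes the positive part of a signed kernel, as Lou et al. (2025) do. To match the lower bound, we replace their derivative-based kernel by a windowed deconvolution kernel (cf. Stefanski & Carroll, 1990). We then show that its negative part stays negligible for frequency cutoffs almost as large as $2\delta T$.

## 3. Examples

We apply the theorems to models and priors of the kinds studied by Neiswanger & Xing. All numbers below come from the bounds; we report no simulations.

### 3.1. Sparsity and Heavy Tails in Generalized Linear Models

**The normal–Laplace example.** In the example where IS needs over $10^{31}$ samples, the false posterior has precision $4$ and the likelihood has precision $3$. So $\kappa=4/3$. Taking $T_0=2$ and $t=14$ in Theorem 2.1 shows that **16 samples** give TV error below $0.01$, wherever the Laplace prior is centered.

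**Linear regression.** Take unit noise variance and $\Gamma=X^\top X\succ0$. Let the false prior be normal with precision at most $\Gamma$. In the coordinates $\Gamma^{1/2}\theta$, every log-concave target prior satisfies the assumptions with $\beta=2$ and $\alpha=1$. Thus $6+3\log(d/\varepsilon^2)$ samples suffice for the lasso, group lasso and fused lasso priors, for any such design.

**Logistic regression.** Here $\nabla^2A=\sum_iX_i^\top X_i/(4\cosh^2(X_i\theta/2))$. Let $\Gamma=X^\top X/4\succ0$, and let the false prior be normal with precision at most $\Gamma$. Any log-concave target prior supported on $\{\max_i|X_i\theta|\le R\}$ has $\kappa\le2\cosh^2(R/2)$. The number of samples does not depend on $n$, although evaluating (2) does use the covariates.

**Sharp thresholds.** In the normal means model, the Laplace prior, Student's t prior and the VerySparse prior $\pi(\theta)\propto\prod_ie^{-c|\theta_i|^{0.4}}$ all fall in case (c) (Appendix A). Theorem 2.3 applies to each. For the uniform prior on $\{0,1\}^d$, the one-dimensional $Z$ is proportional to $1+we^z$ with $w>0$. Then $\delta=\pi$, and the threshold is $\log(d/\varepsilon^2)/(4\pi^2)$.

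### 3.2. A Hierarchical Prior

In a fixed dimension, Theorem 2.2 needs only bounded posterior covariance. That condition cannot replace (L) in Theorem 2.1. A prior with a shared scale that takes two values already costs polynomially many samples.

**Proposition 3.1.** *Let $q_\eta=\mathcal N(\eta,I)$ and $\rho=\frac12\mathcal N(0,I/4)+\frac12\mathcal N(0,I/2)$. Then $\sigma^2\le1$ and $\delta^2=4\pi$ in every dimension. However, $\liminf_{d\to\infty}\varepsilon_T\ge1/6$ whenever $T=o(\sqrt d)$.*

This $\rho$ arises from a flat false prior and a suitably weighted mixture of $\mathcal N(0,I/3)$ and $\mathcal N(0,I)$ as target prior.

## 4. Conclusion

Changing a prior can take far fewer samples than learning either posterior. Under (S) and (L), the worst-case cost is of order $\kappa\log(d/\varepsilon)$, and sum-and-split attains it. For normal false posteriors, the complex zeros of the marginal likelihood give the exact error exponent, and the exact threshold for i.i.d. priors. Our results require independent input samples and a known function $A$. The best constant in front of $\kappa\log d$ for log-concave priors with dependent coordinates remains open.

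---

# Appendix

## A. Details on the Examples

**The three priors of Sec. 3.1.** In one dimension let $A(\theta)=\ell\theta^2/2$ with $\ell>0$. Each prior satisfies $|\log\pi(s)-\log\pi(t)|\le C(1+|s-t|)$. So the density of $p_\eta$ at $\eta/\ell+u$ is at most $C'e^{C|u|-\ell u^2/2}$, with $C'$ independent of $\eta$. This gives $\sigma<\infty$, and none of the three posteriors is normal.

**Proof of Proposition 3.1.** Here $Z(z)=\frac12e^{z\cdot z/8}(1+e^{z\cdot z/8})$. It vanishes at $a+ib$ exactly when $|a|=|b|$ and $a\cdot b$ is an odd multiple of $4\pi$. Hence $\delta^2=4\pi$. Also

$$p_\eta=w\,\mathcal N(\eta/4,I/4)+(1-w)\,\mathcal N(\eta/2,I/2),\qquad w=(1+e^{|\eta|^2/8})^{-1},$$

so $\|\mathrm{Cov}(p_\eta)\|_{\rm op}\le\frac12+w|\eta|^2/16\le1$.

Uniformly over $|\eta|\le4$, the event $\{|\theta|^2\le3d/8\}$ has $p_\eta$-probability $w+o(1)$. We have $w=1/2$ at $\eta=0$, and $w<1/8$ when $|\eta|=4$. Draw $\eta$ uniformly from $\{\pm4/\sqrt d\}^d$. The $\chi^2$ divergence of the resulting law of the $T$ samples from their law at $\eta=0$ is

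$$\cosh(16T/d)^d-1\le e^{128T^2/d}-1\to0.$$

Any swap therefore gives the event the same probability in the two situations, up to $o(1)$. So $2\varepsilon_T\ge3/8-o(1)$. ∎

## B. Proofs of the Guarantees

### B.1. Theorem 2.1: contraction of sum-and-split

Write $p=p_\eta$, $q=q_\eta$ and $\lambda=\kappa/(1+\kappa)$. Let $\tilde\theta\sim q$ and $\xi=\nabla V(\tilde\theta)-\eta=-\nabla\log q(\tilde\theta)$.

**The score.** We first recall a known bound (see Altschuler & Chewi, 2024). By (S),

$$q(\tilde\theta-v)\ge q(\tilde\theta)\exp\{v\cdot\xi-\beta|v|^2/2\}.$$

Integrating over $v$ shows that $q$ is bounded, so (2) is defined for every $s$. Integrating over $\tilde\theta$ gives

$$\mathbb E\,e^{v\cdot\xi}\le e^{\beta|v|^2/2}\qquad(v\in\mathbb R^d).\tag{4}$$

In particular $\mathbb E\xi=0$ and $\mathrm{Cov}(\xi)\preceq\beta I$.

**The first draw.** Assumption (L) implies the Poincaré inequality, and hence $\nabla^2\log Z\preceq I/\alpha$ everywhere. The divergence $\mathrm{KL}(p_{\hat\eta}\|p_\eta)$ is a Bregman divergence of $\log Z$, so it is at most $|\hat\eta-\eta|^2/(2\alpha)$. By convexity,

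$$\mathrm{KL}(\mathrm{law}(\theta_0)\|p)\le\frac{\mathbb E|\hat\eta-\eta|^2}{2\alpha}\le\frac{\kappa d}{2T_0}.$$

**An entropy inequality.** Define $PG(\theta)=\mathbb E\,G(\theta+\tilde\theta)$. We claim that for nonnegative $G\in L^1(p*q)$,

$$\mathrm{Ent}_p(PG)\le\lambda\,\mathrm{Ent}_{p*q}(G).\tag{5}$$

First let $G$ and $1/G$ be bounded. Put $g=PG$ and $E(\theta)=\mathrm{Ent}_q(G(\theta+\cdot))$. Since $\nabla q\in L^1$, the function $g$ is $C^1$ with bounded gradient $\nabla g(\theta)=\mathbb E[G(\theta+\tilde\theta)\xi]$. The variational formula for entropy and (4) give

$$v\cdot\nabla g(\theta)\le E(\theta)+g(\theta)\log\mathbb Ee^{v\cdot\xi}\le E(\theta)+\tfrac12\beta|v|^2g(\theta).$$

Taking $v=\nabla g/(\beta g)$ yields $|\nabla g|^2/g\le2\beta E$. (For normal $q$ this is the reverse local log-Sobolev inequality; see Bakry et al., 2014.) By (L) and the chain rule for entropy,

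$$\mathrm{Ent}_p(g)\le\kappa\int E\,dp=\kappa\big(\mathrm{Ent}_{p*q}(G)-\mathrm{Ent}_p(g)\big),$$

which is (5).

For general $G$ of finite entropy, apply this to $G_k=\min\{k,\max\{G,1/k\}\}$. The right side converges by dominated convergence. Since $PG_k\to PG$ in $L^1(p)$, Fatou's lemma handles the left side.

**One step.** Let $\theta_{j-1}$ have law $\nu$, and put $G=d(\nu*q)/d(p*q)$. By (2),

$$p_{\rm split}(d\theta\mid s)=\frac{q(s-\theta)\,p(d\theta)}{(p*q)(s)}.$$

So $\theta_j$ has density $PG$ with respect to $p$. By (5) and data processing,

$$\mathrm{KL}(\mathrm{law}(\theta_j)\|p)\le\lambda\,\mathrm{KL}(\nu*q\|p*q)\le\lambda\,\mathrm{KL}(\nu\|p).$$

Iterating proves the first claim. The second follows from Pinsker's inequality and $\lambda\le e^{-1/(1+\kappa)}$. ∎

**Proof of Corollary 2.1.1.** Apply (5) to $G=1+sH$ with $H$ bounded and of mean zero, and let $s\to0$. This shows that $P:L^2(p*q)\to L^2(p)$ has squared norm at most $\lambda$ on mean-zero functions. The transition operator of the chain is $PP^*$. In a stationary chain, the lag-$k$ autocovariance of $h$ is therefore at most $\lambda^k\mathrm{Var}_p(h)$. An average of $N$ terms then has variance at most

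$$\frac{1+\lambda}{1-\lambda}\,\frac{\mathrm{Var}_p(h)}N=(1+2\kappa)\frac{\mathrm{Var}_p(h)}N.$$

By Theorem 2.1, our chain can be coupled to agree with a stationary one from time $t$ onward, with probability at least $1-\varepsilon$. ∎

### B.2. Two lemmas for normal false posteriors

By sufficiency, we may assume that a swap uses only the sample mean $Y\sim\mathcal N(\eta,I/T)$. Throughout this subsection $0<\sigma<\infty$. Let $m(a)$ be the mean of $p_a$, and set

$$\psi_a(z)=\mathbb E_{p_a}e^{z\cdot(\theta-m(a))}=e^{-z\cdot m(a)}Z(a+z)/Z(a).$$

Since $0\preceq\nabla^2\log Z\preceq\sigma^2I$, the map $m$ is $\sigma^2$-Lipschitz. Also, for real $u$ and $b$,

$$1\le\psi_a(u)\le e^{\sigma^2|u|^2/2},\qquad|\psi_a(u+ib)|\le\psi_a(u),\qquad|\psi_a(ib)-1|\le\tfrac12\sigma^2|b|^2.\tag{6}$$

**Lemma B.1.** *If $Z(a+ib)=0$, there is a Borel set $B$ such that every measurable $\varphi:\mathbb R^d\to[0,1]$ satisfies*

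$$\sup_\eta\big|\mathbb E_\eta\varphi(Y)-p_\eta(B)\big|\ge\tfrac1{32}e^{-(2T+\sigma^2)|b|^2}.$$

*Proof.* Since $|\cos|+|\sin|\ge1$, one of the four sets $\{\pm\cos(b\cdot\theta)>0\}$, $\{\pm\sin(b\cdot\theta)>0\}$ satisfies $|\int_Be^{ib\cdot\theta}dp_a|\ge1/4$. Take that set as $B$, and call the supremum $\varepsilon$.

The function $g(\eta)=\mathbb E_\eta\varphi(Y)$ extends to an entire function. Taking absolute values in the normal density gives $|g(z)|\le e^{T|\mathrm{Im}\,z|^2/2}$. For $\zeta\in\mathbb C$, define the entire function

$$f(\zeta)=e^{-\sigma^2|b|^2\zeta^2/2}\;\mathbb E_{p_a}\Big[e^{\zeta b\cdot(\theta-m(a))}\big(g(a+\zeta b)-1_B(\theta)\big)\Big].$$

For real $\zeta$ the expectation equals $\psi_a(\zeta b)\big(g(a+\zeta b)-p_{a+\zeta b}(B)\big)$. So $|f|\le\varepsilon$ on the real line, by (6). For all $\zeta$, (6) gives

$$|f(\zeta)|\le2\exp\{(T+\sigma^2)|b|^2(\mathrm{Im}\,\zeta)^2/2\}.$$

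At $\zeta=i$ the term containing $g$ vanishes, because $\psi_a(ib)=0$. Hence $|f(i)|\ge\frac14e^{\sigma^2|b|^2/2}$. Hadamard's three-lines theorem on $0\le\mathrm{Im}\,\zeta\le2$ now yields

$$\tfrac1{16}e^{\sigma^2|b|^2}\le|f(i)|^2\le2\varepsilon\,e^{2(T+\sigma^2)|b|^2}.\qquad∎$$

Write $\mathrm{Hel}^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. Recall that $\mathrm{TV}\le\mathrm{Hel}$ and that $\mathrm{Hel}^2$ is subadditive over products.

**Lemma B.2.** *Let $0<r<\delta$. For all large $T$ there is a swap whose output law $Q_\eta$ satisfies $\sup_\eta\mathrm{Hel}^2(Q_\eta,p_\eta)\le3e^{-4r^2T}$.*

*Proof.* Fix $r_1\in(r,\delta)$. Constants and $o(1)$ terms may depend on $\rho,d,r,r_1$, but not on $a$, $\eta$ or $\theta$.

**Step 1: a uniform bound in the zero-free tube.** We claim that for some constant $C_1$,

$$|\psi_a(z)|\ge1/C_1\qquad\text{for all }a\in\mathbb R^d\text{ and }|\mathrm{Im}\,z|\le r_1.\tag{7}$$

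Since $|\psi_a(u+ib)|=\psi_a(u)|\psi_{a+u}(ib)|\ge|\psi_{a+u}(ib)|$, it suffices to treat $z=ib$.

Suppose that $\psi_{a_k}(ib_k)\to0$ with $|b_k|\le r_1$. By (6) and Montel's theorem, along a subsequence $b_k\to b$ and $\psi_{a_k}\to\psi$ locally uniformly. Then $\psi(0)=1$ and $\psi(ib)=0$. But no $\psi_{a_k}$ vanishes on the connected open set $\{|\mathrm{Im}\,z|<\delta\}$. This contradicts Hurwitz's theorem.

**Step 2: a signed kernel.** Put $\tau=\sqrt T$ and $c=(1-\tau/T)^{-1}$. Define the real, even functions

$$D(u)=\frac1{(2\pi)^d}\int_{|\omega|\le2rT}\exp\Big\{i\omega\cdot u-\frac{\tau|u|^2}2\Big\}d\omega,$$

$$J(u)=\frac{c^{d/2}}{(2\pi)^d}\int_{|\omega|\le2rT}\exp\Big\{c\Big(i\omega\cdot u-\frac{\tau|u|^2}2+\frac{|\omega|^2}{2T}\Big)\Big\}d\omega.$$

Then $J*\mathcal N(0,I/T)=D$. To check this, fix $\omega$ and put $w=u-i\omega/\tau$. After removing the common factor $(2\pi)^{-d}e^{-|\omega|^2/2\tau}$, the two integrands are $e^{-\tau w\cdot w/2}$ and $c^{d/2}e^{-c\tau w\cdot w/2}$. The identity follows from $1/(c\tau)+1/T=1/\tau$.

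The signed measures $\Lambda_y=\int J(u)\,p_{y+u}\,du$ therefore satisfy

$$\mathbb E_\eta\Lambda_Y=\tilde Q_\eta:=\int D(u)\,p_{\eta+u}\,du.$$

Our swap draws from the normalized positive part of $\Lambda_Y$.

Let $M^2=72d\sigma^2r^2$ and $B_a=\{\theta:|\theta-m(a)|\le M\sqrt T\}$. Fix $a$ and $\theta\in B_a$. Put $v=\theta-m(a)$ and $F(z)=e^{z\cdot v}/\psi_a(z)$. For real $u$ we have $F(u)=(dp_{a+u}/dp_a)(\theta)$. So the densities of $\tilde Q_a$ and $\Lambda_a$ with respect to $p_a$, evaluated at $\theta$, are $\int DF$ and $\int JF$.

For $s\in\{\tau,c\tau\}$, let $H_s(z)=F(z)e^{-sz\cdot z/2}$ and $\hat H_s(\omega)=\int H_s(u)e^{i\omega\cdot u}du$. Shift the contour by $ir_1\omega/|\omega|$. By (7),

$$|\hat H_s(\omega)|\le C_1\Big(\frac{2\pi}s\Big)^{d/2}\exp\Big\{\frac{|v|^2}{2s}+\frac{sr_1^2}2-r_1|\omega|\Big\}\le e^{C\sqrt T-r_1|\omega|}.\tag{8}$$

Fourier inversion for $H_s$ thus holds throughout $|\mathrm{Im}\,z|<r_1$.

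**Step 3: accuracy on $B_a$.** We have $\int DF=(2\pi)^{-d}\int_{|\omega|\le2rT}\hat H_\tau$ and $H_\tau(0)=1$. By (8), for large $T$,

$$\Big|\int DF-1\Big|\le e^{-2rr_1T+O(\sqrt T)}\le e^{-2r^2T}.\tag{9}$$

**Step 4: positivity on $B_a$.** Let $T'=cT$. A change of variable gives

$$c^{d/2}\int JF=(2\pi)^{-d}\int k_1\hat H_{c\tau},\qquad k_1(\omega)=e^{|\omega|^2/2T'}\,1\{|\omega|\le2rT'\}.$$

Let $U\sim\mathcal N(0,I/T')$ and $k_2(\omega)=\mathbb E[e^{\omega\cdot U};|U|\le r]$. Both $k_1$ and $k_2$ lie between $0$ and $e^{r|\omega|}$. For $k_1$, this is where the cutoff $2rT$ is used. When $|\omega|\le rT'/2$,

$$0\le k_1-k_2=e^{|\omega|^2/2T'}\,\mathbb P(|U+\omega/T'|>r)\le e^{r|\omega|}\,\mathbb P(|U|>r/2).$$

By (8), $\int|k_1-k_2||\hat H_{c\tau}|$ is therefore at most

$$e^{C\sqrt T}\Big(\mathbb P(|U|>r/2)\int e^{-(r_1-r)|\omega|}d\omega+\int_{|\omega|>rT'/2}e^{-(r_1-r)|\omega|}d\omega\Big).$$

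Both terms in the parentheses are exponentially small in $T$, so this is $o(1)$. By Fourier inversion at the point $iU$,

$$c^{d/2}\int JF=\mathbb E\Big[e^{iU\cdot v}\;\frac{e^{c\tau|U|^2/2}\,1\{|U|\le r\}}{\psi_a(iU)}\Big]+o(1).$$

Write $U=W/\sqrt{T'}$ with $W$ standard normal, so that $c\tau|U|^2=|W|^2/\sqrt T$. By (6) and (7), $|1/\psi_a(iU)-1|\le C_1\sigma^2|U|^2/2$ when $|U|\le r$. Dominated convergence shows that the fraction tends to $1$ in $L^1$, uniformly in $a$. Hence, for large $T$,

$$c^{d/2}\int JF=e^{-|v|^2/2T'}+o(1)\ge e^{-M^2/2}+o(1)>0.$$

So $\Lambda_a$ is nonnegative on $B_a$.

**Step 5: tails.** For large $T$, both $|J(u)|$ and $|D(u)|$ are at most $e^{3r^2T-\tau|u|^2/2}$. If $|u|\le M\sqrt T/(2\sigma^2)$, then $|m(a+u)-m(a)|\le M\sqrt T/2$. A Chernoff bound in each coordinate, using (6), then gives

$$p_{a+u}(B_a^c)\le2d\,e^{-M^2T/(8d\sigma^2)}=2d\,e^{-9r^2T}.$$

The integral of $e^{-\tau|u|^2/2}$ over the remaining $u$ is $e^{-\Omega(T^{3/2})}$. With $\gamma=e^{-5r^2T}$, we obtain for large $T$

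$$p_a(B_a^c),\quad|\Lambda_a|(B_a^c),\quad|\tilde Q_a|(B_a^c)\ \le\ \gamma.\tag{10}$$

**Step 6: the Hellinger bound.** The total mass of $\Lambda_y$ is

$$\int J=\int D=\mathbb P\big(|\mathcal N(0,\tau I)|\le2rT\big)\in[1-\gamma,1].$$

Its negative part has mass at most $\gamma$, by Step 4 and (10). So $\Lambda_y$ is within $2\gamma$ of its normalized positive part in $L^1$ norm. If $g$ and $\tilde g$ are the densities of $Q_\eta$ and $\tilde Q_\eta$ with respect to $p_\eta$, it follows that $\int|g-\tilde g|\,dp_\eta\le2\gamma$.

On $B_\eta$ we have $\tilde g>0$ by (9), and so $(\sqrt g-1)^2\le2|g-\tilde g|+2(\tilde g-1)^2$. Off $B_\eta$ we use $(\sqrt g-1)^2\le|g-\tilde g|+|\tilde g|+1$. By (9) and (10), for large $T$,

$$\mathrm{Hel}^2(Q_\eta,p_\eta)\le2e^{-4r^2T}+6\gamma\le3e^{-4r^2T}.\qquad∎$$

### B.3. Theorem 2.2: the three cases

**(a)** Suppose that some swap has error at most $\varepsilon<1/2$ at every $\eta$. Put $\gamma=1/2-\varepsilon$ and take any $u$ with $|u|=\gamma/\sqrt T$. Data processing and Pinsker's inequality give

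$$\mathrm{TV}(p_{\eta-u},p_{\eta+u})\le2\varepsilon+\sqrt T|u|=1-\gamma.$$

The Hellinger affinity of these two laws is $Z(\eta)/\sqrt{Z(\eta-u)Z(\eta+u)}$, and it is at least $1-\mathrm{TV}\ge\gamma$. For independent $\theta,\theta'\sim p_\eta$, we get

$$1+\mathrm{Var}(u\cdot\theta)\le\mathbb E\cosh\big(u\cdot(\theta-\theta')\big)=\frac{Z(\eta-u)Z(\eta+u)}{Z(\eta)^2}\le\gamma^{-2}.$$

This holds for every $\eta$ and every direction of $u$, so $\sigma<\infty$.

**(b)** If $p_0=\mathcal N(m_0,\Sigma)$, then $p_\eta=\mathcal N(m_0+\Sigma\eta,\Sigma)$. For $T\ge\sigma^2$ the matrix $\Sigma-\Sigma^2/T$ is positive semidefinite. A draw from $\mathcal N(m_0+\Sigma Y,\ \Sigma-\Sigma^2/T)$ then has law exactly $p_\eta$.

**(c)** The last inequality in (6) gives $\delta\ge\sqrt2/\sigma$. If $Z$ had no zeros, then $\psi_0=e^f$ with $f$ entire and $\mathrm{Re}\,f(z)\le\sigma^2|z|^2/2$. By the Borel–Carathéodory inequality on each complex line through the origin, $f$ would be a polynomial of degree at most two. Then $p_0$ would be normal. Hence $\delta<\infty$.

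For the lower bound, apply Lemma B.1 with $\varphi(y)$ equal to the probability that the output lies in $B$ given $Y=y$, and let $|b|\downarrow\delta$. Lemma B.2 gives $\limsup T^{-1}\log\varepsilon_T\le-2r^2$ for every $r<\delta$. Together these give the limit. ∎

### B.4. Theorem 2.3: the sharp threshold

**Upper bound.** Apply Lemma B.2 for $\rho_1$ to each coordinate separately. Once $T$ exceeds a constant depending only on $r$ and $\rho_1$, the error is at most $\sqrt{3d}\,e^{-2r^2T}$. Since $r<\delta$ is arbitrary, $T^*\le(1+o(1))\log(d/\varepsilon^2)/(4\delta^2)$.

**A hard distribution for one coordinate.** In the rest of this proof, $p_a$ and $Z$ refer to $\rho_1$. Suppose that a swap for $\rho_1^{\otimes d}$ from $T$ samples has error at most $\varepsilon$ everywhere. Fix a zero of $Z$ with imaginary part $b$, take $B$ from Lemma B.1, and put $e_0=\frac1{33}e^{-(2T+\sigma^2)b^2}$.

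Consider the payoff $\int\big(p_a(B)-\mathbb E_a\varphi(Y)\big)\,w(da)$. Here $\varphi$ ranges over the $[0,1]$-valued functions, which form a weak-* compact convex subset of $L^\infty(\mathbb R)$. The measure $w$ ranges over finitely supported signed measures of norm at most one. The payoff is affine and continuous in each argument, so the minimax theorem (Sion, 1958) applies. With Lemma B.1, it gives a $w$ such that

$$\int\big(p_a(B)-\mathbb E_a\varphi(Y)\big)\,w(da)\ge e_0\qquad\text{for every }\varphi.\tag{11}$$

Scaling $w$ up if necessary, we may assume that $|w|$ is a probability measure.

**A test statistic.** Draw $\eta_1,\dots,\eta_d$ independently from $|w|$, and let $s_i$ be the sign of $w(\{\eta_i\})$. Define

$$S(\eta,\theta)=d^{-1/2}\sum_{i=1}^ds_i\big(p_{\eta_i}(B)-1_B(\theta_i)\big).$$

Let $S_0$ be its value when $\theta$ is a true target posterior sample, and $S_1$ its value when $\theta$ is the output of the swap. Their laws are within $\varepsilon$ in TV. The variable $S_0$ is a normalized sum of independent centered terms in $[-1,1]$.

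For $S_1$, put $\bar s_i=\mathbb E[s_i\mid Y_i]$. Since $\bar s_i1_B(\theta_i)\le(\bar s_i)_+$,

$$\sqrt d\,S_1\ge\sum_i\big(s_ip_{\eta_i}(B)-(\bar s_i)_+\big)-\sum_i(s_i-\bar s_i)1_B(\theta_i).$$

The terms of the first sum are i.i.d. and lie in $[-2,1]$. Their mean is at least $e_0$, by (11) with $\varphi=1\{\bar s_i>0\}$.

The output $\theta$ is independent of $\eta$ given $Y$. So given $(Y,\theta)$, the terms of the second sum are independent and centered, and each has range at most $2$.

It follows that $S_1\ge\Delta+R$, where $\Delta=\sqrt d\,e_0$ and $\mathbb ER=0$. Hoeffding's lemma and Cauchy–Schwarz give $\mathbb Ee^{xR}\le e^{13x^2/4}\le e^{4x^2}$ for all real $x$. Each tail of $R$, and likewise of $S_0$, is therefore at most $e^{-t^2/16}$ at distance $t$.

**Integrating over thresholds.** The function $f(t)=\mathbb P(\Delta+R>t)-\mathbb P(S_0>t)$ has integral $\Delta$ and satisfies $f\le\varepsilon$ everywhere. It is also at most $e^{-t^2/16}$ for $t<0$, and at most $e^{-(t-\Delta)^2/16}$ for $t>\Delta$. For any $L>0$, then,

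$$\Delta\le(\Delta+2L)\,\varepsilon+\frac{16}Le^{-L^2/16}.$$

With $L=4\sqrt{\log(e/\varepsilon)}$ this gives

$$(1-\varepsilon)\frac{\sqrt d}{33}\,e^{-(2T+\sigma^2)b^2}\le10\,\varepsilon\sqrt{\log(e/\varepsilon)}.$$

Letting $|b|\downarrow\delta$ and solving for $T$ proves (3). Since $\log\log(e/\varepsilon)=o(\log(d/\varepsilon^2))$, this matches the upper bound. ∎

**Proof of Corollary 2.3.1.** In each coordinate, take $A(\theta)=\theta^2/(2\kappa)$ and the target prior $\pi(\theta)\propto e^{-|\theta|/\sqrt\kappa}$. Take a centered normal false prior of precision $1-1/\kappa$, flat if $\kappa=1$. Then $q_\eta=\mathcal N(\eta,I)$, $\beta=1$, $\alpha=1/\kappa$ and $\sigma^2\le\kappa$.

By scaling, $\delta=\delta_1/\sqrt\kappa$, where $\delta_1$ is the value at $\kappa=1$. It is positive and finite by Theorem 2.2(c). Using $\varepsilon\le1/2$ and $\log(e/\varepsilon)\le\sqrt{d/\varepsilon^2}$ in (3), we get

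$$T^*\ge\frac{\kappa}{4\delta_1^2}\Big(\frac12\log\frac d{\varepsilon^2}-2\log660\Big)-\frac\kappa2.$$

This is at least $c\,\kappa\log(d/\varepsilon^2)$ once $d/\varepsilon^2$ exceeds an absolute constant. ∎
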